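# Price dynamics on a risk-averse market: arbitrary equilibria and dealer mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A risk-neutral informed trader faces a risk-averse market maker during $n$ rounds. For one posted-price mechanism and a special family of equilibria, De Meyer and Fournier proved that prices converge to a continuous martingale of maximal variation (CMMV) under an equivalent measure. They conjectured that this extends to all equilibria and to more general mechanisms.

We prove the first conjecture. All Nash equilibria of their game follow the same pricing rule on the equilibrium path, and the price paths converge in law. The prior need only be nondegenerate and satisfy a moment condition. The loss function is $C^1$, increasing and strictly convex, and it obeys a growth condition that allows exponential utility.

For atomless priors we then prove a form of the second conjecture. It covers a class of mechanisms defined by three one-stage conditions, including mechanisms with limit orders or nonlinear price schedules. Along every sequence of $\varepsilon_n$-equilibria with $\varepsilon_n\to0$, the risk-adjusted expected value of the asset converges to a CMMV under an equivalent measure. This limit depends on the mechanism through a single constant. An example with side bets shows that some restriction on the mechanism is necessary.

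## 1. Introduction

A dealer who trades with a better informed client has two concerns. Every order tells him something about the value of the asset, and every order changes a position whose risk he must carry. The client anticipates both reactions. Which price dynamics come out of this interaction? Do they depend on the trading rules, or on the equilibrium that happens to be played?

For risk-neutral agents these questions are well understood. De Meyer and Moussa Saley (2003) treated the market as a repeated game in the sense of Aumann and Maschler (1995). They found that the randomization of the informed player produces a Brownian motion. De Meyer (2010) showed that the limit price is a CMMV for every mechanism satisfying five axioms. Gensbittel (2013) studied the multidimensional problem.

De Meyer and Fournier (2017), cited below as [DF], made the uninformed player risk-averse, so that the game is no longer zero-sum. In their mechanism he posts a price, and the informed player buys or sells one unit. They study *reduced* equilibria, in which the informed player ignores prices and the market maker does not randomize. Their prior has a positive $C^1$ density on a compact interval, and their loss function is smooth, with derivative bounded above and away from zero. Their main theorem gives convergence of the finite-dimensional distributions of the price.

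That paper ends with two conjectures. The first is that all equilibria have the same limit. The second is that the same dynamics arise from more general price-based mechanisms. The theorem of [DF] is one of the foundations of the pricing model of De Meyer and Dabo (2019), but we know of no later work on either conjecture.

Risk aversion has also been studied in the continuous-time model of Kyle (1985) and Back (1992). Çetin and Danilova (2016) treat risk-averse market makers, and Bose and Ekren (2020) treat a risk-averse insider, both by fixed-point arguments. Back, Cocquemas, Ekren and Lioui (2021) price by the dealer's marginal utility and identify the insider's profit with the conjugate of a transport potential. Both features appear below. Those papers construct equilibria of competitive models with exogenous noise trading. Our question concerns all equilibria of a two-player game.

We prove the first conjecture of [DF], with convergence of entire paths, under the weaker assumptions (H) and (L) of Section 3. For atomless priors, we prove a form of the second for the *dealer mechanisms* of Section 3.3. We also give a mechanism with side bets that has equilibria with no CMMV limit.

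## 2. The content of this paper

The starting point is that the two players disagree less than their payoff functions suggest. Against a deterministic pricing rule, the informed player chooses the most profitable sequence of orders. The same choice maximizes any increasing function of his profit, including the loss of the market maker. The best that the market maker can secure with such a rule is therefore the value of a convex minimization problem. This problem replaces both the fixed-point argument and the differential system of [DF]. In the posted-price game, Jensen's inequality forces every equilibrium to attain its value, and two simple deviations then determine the prices.

For general mechanisms the reduction holds only up to a vanishing error. Such an error can outweigh the stakes of a single round, so stagewise first-order conditions are lost. We use instead deviations that begin at a stopping time and last until the end of the game. They show that, in the limit, the informed player's continuation payoff solves the same convex problem for the current belief. This determines the belief as a function of the inventory.

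The limits belong to the following class.

**Definition.** A CMMV is a martingale of the form $f(t,B_t)$, $t\in[0,1]$, where $B$ is a standard Brownian motion and $f(t,\cdot)$ is nondecreasing.

In martingale transport these processes are known as Bass martingales; see Backhoff-Veraguas, Beiglböck, Huesmann and Källblad (2020).

Several ingredients are borrowed. From [DF] come the encoding of a pricing rule by a convex function, the form of the reduced equilibrium and the limit process. Abstract mechanisms and their invariances come from De Meyer (2010). The two strategies of Section 7.1 adapt the duality and central limit arguments of De Meyer (1996, 2010). Following beliefs together with the continuation payoffs of all types is classical in non-zero-sum games (Hart, 1985).

## 3. Description of the model

### 3.1 The game

A mechanism consists of standard Borel action sets $I,J$ and Borel maps $U,V:I\times J\to\mathbb R$. In the game $G_n(\mu)$, the liquidation value $L$ is drawn from $\mu$ and told to player 1 only. At each stage $q=1,\dots,n$, the players simultaneously choose $i_q\in I$ and $j_q\in J$, which are then announced. Let $\mathcal F_q$ be the $\sigma$-field generated by the actions up to stage $q$.

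Write $U_q=U(i_q,j_q)$ and $V_q=V(i_q,j_q)$. The inventory, cash and final profit of player 1 are
$$Y_q=\frac1{\sqrt n}\sum_{k\le q}U_k,\qquad C_q=\frac1{\sqrt n}\sum_{k\le q}V_k,\qquad W=LY_n+C_n .$$
Player 1 maximizes $E[W]$ and player 2 minimizes $E[H(W)]$.

Strategies are behavioral. By Kuhn's theorem we may also describe them through private lotteries. So that payoffs are defined, a strategy of player 2 must make every $V_q$ integrable against every strategy of player 1. An $\varepsilon$-equilibrium is a pair of strategies from which neither player can gain more than $\varepsilon$ by deviating.

The *posted-price game* of [DF] has $I=\{-1,1\}$, $J=\mathbb R$, $U(u,p)=u$ and $V(u,p)=-up$. There the integrability requirement says that prices have a finite mean along each sequence of orders.

### 3.2 Assumptions

The following assumptions are in force throughout.

**(H)** $H$ is $C^1$ and strictly convex, $H'>0$, $H(0)=0$, and $\sup_{x\ge0}H(x+1)/(1+H(x))<\infty$.

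**(L)** $\mu$ is not a Dirac mass, and $\int H(\delta\ell^2)\,\mu(d\ell)<\infty$ for some $\delta>0$, which we fix.

After subtracting $H(0)$, the assumptions of [DF] imply these. If $H'$ is bounded, every nondegenerate prior with finite variance is allowed. Exponential utility, $H(x)=e^{rx}-1$, is allowed with every nondegenerate sub-Gaussian prior.

Iterating the growth condition and using $H'(x)\le H(x+1)-H(x)$, we get a constant $K_0$ such that
$$H'(x)\le K_0(1+H^+(x)),\qquad 1+H^+(x+z)\le K_0e^{K_0z}(1+H^+(x))\qquad(x\in\mathbb R,\ z\ge0).\tag{1}$$
Strict convexity gives $\kappa>0$ such that
$$\tilde H(x):=H(x)-H'(0)x\ \ge\ \max(0,\kappa|x|-1).\tag{2}$$

### 3.3 Dealer mechanisms

A *dealer mechanism of depth* $\rho>0$ is a mechanism with the following three properties.

**M1.** $|U|\le K$ for some constant $K$, and $V(\cdot,j)$ is bounded for each $j$.

**M2.** For $p\in\mathbb R$ and $s>0$ there are bijections $i\mapsto i^{p,s}$ of $I$ and $j\mapsto j^{p,s}$ of $J$, jointly Borel in all variables, such that
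$$U(i^{p,s},j^{p,s})=U(i,j),\qquad V(i^{p,s},j^{p,s})=sV(i,j)-pU(i,j).$$

**M3.** For every $\eta>0$:

- (a) there is a random pair $(\xi,i)$, with $\xi$ bounded, centered and of variance one, such that $E[\xi U(i,j)+V(i,j)]\ge\rho-\eta$ for all $j$;
- (b) there is a random $j$ with finitely many values such that $E[V(i,j)+U(i,j)^2/(2\rho)]\le\rho/2+\eta$ for all $i$.

M2 says that the rules do not depend on the origin or the unit of prices. By M3(a), one standard deviation of private information is worth at least $\rho$ in one round. By M3(b) and $\xi U\le\rho\xi^2/2+U^2/(2\rho)$, it is worth no more. Condition (b) involves $E[U^2]$ rather than $(EU)^2$, so player 2's defense must not rely on making the traded quantity random.

**Example: limit orders.** Player 2 posts a price $p$. Player 1 submits a signed size in $[-1,1]$ and a limit price in $[-\infty,\infty]$. The order is executed at $p$ if its limit allows. M1 is clear, and M2 holds with the map $x\mapsto p+sx$ applied to all prices. M3 holds with $\rho=1$. For (a), use a market order $\xi=\pm1$ with a fair sign. For (b), post the price $0$. The same argument applies to the posted-price game.

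**Example: price schedules.** Let $I$ be compact metric, and let $U=U(i)$ be continuous. Let $J\subset C(I)$ be a nonempty Borel set of payment schedules, stable under $j\mapsto sj+pU$ for all $s>0$ and $p\in\mathbb R$. Put $V(i,j)=-j(i)$. Then M1 and M2 hold.

Let $\mathcal P$ be the set of probabilities $x$ on $I$ with $\int j\,dx\le0$ for all $j\in J$. Suppose that $\mathcal P$ is nonempty and that $\rho^2:=\max_{\mathcal P}\int U^2dx>0$. Then M3 holds too. Indeed, stability gives $\int U\,dx=0$ on $\mathcal P$, so (a) holds with $i$ drawn from a maximizer and $\xi=U(i)/\rho$. Stability also shows that $\sup_j\int j\,dx$ is $0$ on $\mathcal P$ and $+\infty$ elsewhere. Hence
$$\max_x\inf_j\int\Big(\frac{U^2}{2\rho}-j\Big)dx=\frac\rho2,$$
and the minimax theorem gives (b).

Dividing $U$ and $V$ by $\rho$ and replacing $H$ by $H(\rho\,\cdot)$ preserves all our assumptions. **From now on $\rho=1$.**

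## 4. Results and structure of the paper

Let $\gamma=\mathcal N(0,1)$, and let $P_2$ be the set of laws on $\mathbb R$ with finite variance. We write
$$\nu(\phi)=\int\phi\,d\nu,\qquad b^\sharp(y)=\sup_\ell\,(y\ell-b(\ell)),\qquad \phi(t,y)=E[\phi(y+B_{1-t})].$$

Section 5 shows that the problem
$$v=\min\{\mu(H(b)):\ \gamma(b^\sharp)\le0\}\tag{3}$$
has a convex solution $a\ge0$, unique $\mu$-almost everywhere. Put
$$h=\frac{H'(a)}{\mu(H'(a))},\qquad \mu^*=h\mu .$$
Let $g$ be the nondecreasing map that sends $\gamma$ to $\mu^*$. Let $B$ be a Brownian motion under a probability $\mathbb Q$, and define
$$Z_t=g(t,B_t),\qquad d\mathbb P=d\mathbb Q/h(Z_1).$$
Then $Z$ is a CMMV under $\mathbb Q$. The probability $\mathbb P$ is equivalent to $\mathbb Q$, and $Z_1$ has law $\mu$ under $\mathbb P$.

Given strategies in $G_n(\mu)$, let $P_n$ be the *historical law* of $L$ and the actions. Let $Q_n$ be the probability with density proportional to $H'(W)$ with respect to $P_n$. Processes converge in the Skorokhod topology, and all our limits are continuous.

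**Theorem 1.** *Assume (H) and (L). For every $n$, the posted-price game has a Nash equilibrium. There are deterministic functions $\bar p_1,\dots,\bar p_n$ and $a_n$ such that, in every Nash equilibrium, almost surely*
$$p_q=\bar p_q(u_1,\dots,u_{q-1})\quad\text{for all }q,\qquad W=a_n(L).$$
*Under $Q_n$, the orders are independent fair signs and $(p_q)$ is a martingale.*

**Theorem 2.** *Assume (H) and (L), and take any sequence of Nash equilibria of the posted-price games. Put $p^n_t=p_{(\lfloor nt\rfloor+1)\wedge n}$. The law of $(L,p^n)$ under $Q_n$ converges to the law of $(Z_1,Z)$ under $\mathbb Q$. The same holds with $P_n$ and $\mathbb P$.*

A general mechanism need not quote a single price. We therefore follow the risk-adjusted value
$$\pi_q=E_{Q_n^*}[L\mid\mathcal F_q],\qquad\text{where}\quad dQ_n^*=h(L)\,dP_n,$$
together with the transfers actually made. Write $\pi^n_t=\pi_{\lfloor nt\rfloor}$, and define $Y^n$ and $C^n$ likewise.

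**Theorem 3.** *Assume (H) and (L), let $\mu$ be atomless, and consider a dealer mechanism normalized to depth one. There are $\varepsilon_n$-equilibria of $G_n(\mu)$ with $\varepsilon_n\to0$. Every such sequence has the following properties.*

1. *$E|W-a(L)|\to0$, and $Q_n-Q_n^*\to0$ in total variation.*
2. *For each $t_0<1$, the law under $Q_n$ of $\big(L,\pi^n,(Y^n_t,C^n_t)_{t\le t_0}\big)$ converges to the law under $\mathbb Q$ of*
$$\Big(Z_1,\ Z,\ \Big(B_t,-\int_0^tZ\,dB\Big)_{t\le t_0}\Big).$$
3. *The same convergence holds with $P_n$ and $\mathbb P$.*

*If $H'$ is bounded or $\mu$ has compact support, $\pi_q$ may be replaced by the marginal utility price $E_{Q_n}[L\mid\mathcal F_q]$.*

The limit of $C^n$ says that trades are asymptotically settled at the price $Z$. The theorem applies in particular to every sequence of exact equilibria.

**Proposition 4.** *Assume (H) and (L). Add to the posted-price game the side bet described in Section 9. The resulting mechanism satisfies M2 and M3, and $U$ is bounded. It has a sequence of Nash equilibria for which no limit of the quoted prices is a CMMV under an equivalent measure.*

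Section 5 studies the convex problem, and Section 6 proves Theorem 1. Section 7 analyzes approximate equilibria. Section 8 proves Theorem 2 and completes the proof of Theorem 3. Section 9 proves Proposition 4. Four technical lemmas are proved in the annexes.

## 5. A convex minimization problem

For $\nu,\lambda\in P_2$, let $M(\nu,\lambda)$ be the maximum of $E[LS]$ over couplings with $L\sim\nu$ and $S\sim\lambda$. The comonotone coupling attains it. Let $O$ be the interior of the convex hull of the support of $\mu$.

Let $m$ be a probability with $m(H(\delta\ell^2))<\infty$, let $\lambda\in P_2$, and let $c\in\mathbb R$. A Borel function $b:\mathbb R\to(-\infty,+\infty]$, not identically $+\infty$, is *feasible* if
$$c+\lambda(b^\sharp)\le0 .$$
Problem $\mathcal V(m,\lambda,c)$ is to minimize the *cost* $m(H(b))$ over feasible $b$. Thus (3) is $\mathcal V(\mu,\gamma,0)$.

Integrating Fenchel's inequality shows that a feasible $b$ satisfies $b(\ell)\ge c+\ell\int y\,d\lambda$, so its cost is well defined. The feasible functions of finite cost form a convex set. By (1), this set contains
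$$b_1=\delta\ell^2+c+\frac{\lambda(y^2)}{4\delta},\qquad b_2=\frac{\delta\ell^2}2+c+\frac{\lambda(y^2)}{2\delta}.$$

**Lemma 5.** *Let $b$ solve $\mathcal V(m,\lambda,c)$, and let $m^*$ be the probability proportional to $H'(b)m$. Then $m^*\in P_2$ and $c+\lambda(b^\sharp)=0$. The comonotone coupling of $m^*$ and $\lambda$ satisfies $b(L)+b^\sharp(S)=LS$ almost surely.*

*Proof.* By (1), $H'(b)\in L^1(m)$. Let $\tilde b$ be feasible with finite cost. As $\epsilon\downarrow0$, the quotients $[H(b+\epsilon(\tilde b-b))-H(b)]/\epsilon$ decrease, and their integrals are nonnegative. Hence $H'(b)(\tilde b-b)$ is integrable and
$$0\le m\big(H'(b)(\tilde b-b)\big)\le m\big(H(\tilde b)-H(b)\big).\tag{4}$$
Applying this to $b_1$ and $b_2$ gives
$$m\big(H'(b)(b_1-b_2)\big)\le m\big(H(b_1)-H(b)\big).\tag{5}$$
Thus $m^*\in P_2$, and then $b\in L^1(m^*)$.

We use Kantorovich duality (Villani, 2009, Theorem 5.10) for the nonnegative continuous cost $\delta\ell^2+y^2/(4\delta)-\ell y$. It says that $M(m^*,\lambda)$ is the infimum of $m^*(\phi)+\lambda(\psi)$ over pairs with $\phi(\ell)+\psi(y)\ge\ell y$ for which $\phi-\delta\ell^2$ and $\psi-y^2/(4\delta)$ are bounded and continuous.

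For such a pair, $\tilde b=\phi+c+\lambda(\psi)$ is feasible with finite cost. So (4) gives $m^*(b)\le c+M(m^*,\lambda)$. For the comonotone coupling it follows that
$$0\le E[b(L)+b^\sharp(S)-LS]\le c+\lambda(b^\sharp)\le0 .$$
The integrand is nonnegative, so it vanishes. ∎

Let $\mathcal C$ be the countable set of functions
$$f(y)=\max\Big(\frac{y^2}{4\delta}-r_0,\ y\ell_1-r_1,\ \dots,\ y\ell_k-r_k\Big)$$
with rational $\ell_j$ and $r_j$. For such an $f$, the function $f-y^2/(4\delta)$ is bounded and Lipschitz, and $-f(0)\le f^\sharp\le\delta\ell^2+r_0$.

**Lemma 6.** *The value of $\mathcal V(m,\lambda,c)$ is $\inf_{f\in\mathcal C}m\big(H(c+\lambda(f)+f^\sharp)\big)$.*

**Lemma 7.** *Let $\lambda$ be centered with variance one. Then $\mathcal V(\mu,\lambda,0)$ has a convex lower semicontinuous solution $a_\lambda\ge0$, and every solution equals it $\mu$-almost everywhere. The probabilities proportional to $H'(a_\lambda)\mu$ have second moments bounded uniformly in $\lambda$. If $\lambda_n\to\lambda$ weakly within this class of laws, then $H'(a_{\lambda_n})\to H'(a_\lambda)$ in $L^1(\mu)$.*

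Both lemmas are proved in Annex 11.1.

Put $a=a_\gamma$ and $\Psi=a^\sharp$. Lemma 5 gives
$$\Psi'=g\ \text{ a.e.},\qquad \gamma(\Psi)=0,\qquad \mu^*(a)=M(\mu^*,\gamma).$$
It also gives $g\in L^2(\gamma)$, so $\Psi\in L^2(\gamma)$ by the Gaussian Poincaré inequality. Since $a\ge0$, the density $h$ is bounded away from zero.

**Remark 8.** If $H'$ is bounded, every nonconstant square-integrable CMMV is the limit for some prior. Start from a nonconstant nondecreasing $g\in L^2(\gamma)$ with centered primitive $\Psi$. Let $\mu^*$ be the image of $\gamma$ under $g$, put $a=\Psi^\sharp$, and take $\mu$ proportional to $\mu^*/H'(a)$. Fenchel's inequality gives $\mu^*(b)\ge\mu^*(a)$ for every feasible $b$, so $a$ solves (3) by convexity of $H$. This includes the Black–Scholes dynamics, which compactly supported priors exclude.

## 6. Characterization of equilibrium in the posted-price game

This section proves Theorem 1.

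### 6.1 The pricing rule and existence of equilibrium

Let $E_0$ denote expectation when the orders are independent fair signs, and let $\lambda_n$ be the corresponding law of $Y_n$. Put
$$a_n=a_{\lambda_n},\qquad \psi_n=a_n^\sharp,\qquad v_n=\mu(H(a_n)),\qquad h_n=\frac{H'(a_n)}{\mu(H'(a_n))}.$$
By Lemma 5, $\lambda_n(\psi_n)=0$. As in [DF], define
$$\bar p_q=\sqrt n\,E_0[u_q\psi_n(Y_n)\mid u_1,\dots,u_{q-1}].$$
The martingale $E_0[\psi_n(Y_n)\mid u_1,\dots,u_q]$ has increments $u_q\bar p_q/\sqrt n$. Hence, for every sequence of orders,
$$\frac1{\sqrt n}\sum_qu_q(L-\bar p_q)=LY_n-\psi_n(Y_n)\le a_n(L).\tag{6}$$
By exchangeability, $u_q$ may be replaced by $u_n$ in the definition of $\bar p_q$. Therefore
$$\bar p_q=E_0[\bar p_n\mid u_1,\dots,u_{q-1}],\qquad \bar p_n=\frac{\psi_n(Y_{n-1}+n^{-1/2})-\psi_n(Y_{n-1}-n^{-1/2})}{2n^{-1/2}}.\tag{7}$$

Let player 1 draw $S$, given $L$, from the comonotone coupling of $h_n\mu$ and $\lambda_n$. He then plays a sequence chosen uniformly among those with $Y_n=S$. By Lemma 5 he obtains equality in (6), so this is a best reply to $\bar p$.

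After reweighting by $h_n(L)$, his orders are independent fair signs. So $E[h_n(L)u_qp_q]=0$ against every strategy of player 2, and $E[h_n(L)W]$ does not depend on that strategy. Thus $E[H'(a_n(L))(W-a_n(L))]=0$, and convexity gives $E[H(W)]\ge v_n$. The rule $\bar p$ attains this bound, so we have an equilibrium.

### 6.2 Arbitrary equilibria

Let $(\sigma,\tau)$ be any equilibrium. For $\omega\in\{-1,1\}^n$, let $X(\omega)$ be the expectation of $n^{-1/2}\sum_q u_qp_q$ when player 1 plays $\omega$ against $\tau$. Then $E_0[X]=0$. The function
$$b(\ell)=\max_\omega\,(\ell Y_n(\omega)-X(\omega))$$
satisfies $b^\sharp(Y_n(\omega))\le X(\omega)$, so it is feasible for $\mathcal V(\mu,\lambda_n,0)$.

Since $\sigma$ is a best reply, $E[W\mid L]\ge b(L)$. Since player 2 could use $\bar p$, (6) gives $E[H(W)]\le v_n$. Hence
$$v_n\ge E[H(W)]\ge E[H(E[W\mid L])]\ge\mu(H(b))\ge v_n .$$
All these are equalities. Strict convexity and monotonicity of $H$, with Lemma 7, give $W=a_n(L)$ almost surely. In particular $dQ_n=h_n(L)\,dP_n$.

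We now show by induction on $q$ that $E_{Q_n}[u_q\mid\mathcal F_{q-1}]=0$ and $p_q=\bar p_q$ almost surely. Suppose that the prices before stage $q$ follow $\bar p$.

Fix $\Gamma\in\mathcal F_{q-1}$ and $\epsilon\in\mathbb R$. On $\Gamma$, player 2 can post $\bar p_q+\epsilon\sqrt n$ and follow $\bar p$ afterwards. Moves are simultaneous, so this does not change the joint law of $L$, $1_\Gamma$ and $u_q$. However player 1 reacts later, (6) bounds his profit on $\Gamma$ by $a_n(L)-\epsilon u_q$. Thus
$$E\big[1_\Gamma\big(H(a_n(L)-\epsilon u_q)-H(a_n(L))\big)\big]\ge0\qquad\text{for all }\epsilon .$$
By (1) we may differentiate at $\epsilon=0$, which gives $E_{Q_n}[u_q\mid\mathcal F_{q-1}]=0$.

Next put $D=u_q(\bar p_q-p_q)/\sqrt n$. Player 2 can follow $\tau$ through stage $q$ and switch to $\bar p$ on $\{D<0\}$. On that event the profit becomes at most $a_n(L)+D<a_n(L)$. Hence $D\ge0$ almost surely.

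Given $\mathcal F_{q-1}$, the actions $u_q$ and $p_q$ are independent. Both values of $u_q$ have positive conditional probability, because this is so under the equivalent law $Q_n$. Therefore $D\ge0$ forces $p_q=\bar p_q$.

This completes the induction. The martingale property follows from (7), and Theorem 1 is proved. ∎

## 7. Approximate equilibria of dealer mechanisms

In this section the mechanism is a dealer mechanism and $\mu$ is atomless, so $\mu(O)=1$.

### 7.1 Two strategies and existence

The next two lemmas are proved in Annex 11.2.

**Lemma 9.** *Fix $f\in\mathcal C$ and $\eta>0$. For all large $n$, player 2 has a rule with bounded transfers and the following property. Suppose he adopts it after a stopping time $T$, and put $X=C_T+f(T/n,Y_T)+f^\sharp(L)$. Then, whatever player 1 does,*
$$E[W\mid L,\mathcal F_T]\le X+\eta,\qquad E[H(W)\mid L,\mathcal F_T]\le H(X)+\eta(1+H^+(X)).$$

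**Lemma 10.** *For each $\nu\in P_2$ there is a sequence $\epsilon_k\downarrow0$ with the following property. In $k$ stages, if $L\sim\nu$, player 1 has a strategy that ensures*
$$E\sum_{r\le k}(LU_r+V_r)\ge\sqrt k\,\big(M(\nu,\gamma)-\epsilon_k\big)$$
*against every strategy for which the $V_r$ are integrable.*

These lemmas give the existence claim of Theorem 3. Fix $\eta\in(0,1)$. By Lemma 6, choose $f\in\mathcal C$ such that $b=\gamma(f)+f^\sharp$ has cost at most $v+\eta$. Let $\tau$ be the rule of Lemma 9, used from $T=0$. Against every strategy of player 1,
$$E[W\mid L]\le b(L)+\eta,\qquad E[H(W)]\le v+O(\eta).\tag{8}$$

Let $\sigma$ be the strategy of Lemma 10 for $\nu=\mu^*$. Against every strategy of player 2 it ensures $E[h(L)W]\ge\mu^*(a)-\epsilon_n$. The required integrability holds because player 1 could draw a fictitious type from $\mu^*$. By convexity, $E[H(W)]\ge v-O(\epsilon_n)$. So player 2 gains at most $O(\eta+\epsilon_n)$ by deviating from $(\sigma,\tau)$.

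Player 1 gains at most the expectation of the nonnegative variable $b(L)+\eta-E[W\mid L]$. By (4), this is at most
$$(\inf h)^{-1}\big(\mu^*(b-a)+\eta+\epsilon_n\big)=O(\eta+\epsilon_n).$$
Letting $\eta\to0$ slowly proves existence.

### 7.2 Continuation payoffs

From now on, fix any sequence of $\varepsilon_n$-equilibria $(\sigma,\tau)$ with $\varepsilon_n\to0$. We often omit the index $n$. Fix $t_0<1$ and a stopping time $T\le t_0n$.

Call a strategy of player 1 for the stages after $T$ *blind* if it does not use $L$. Suppose he follows $\sigma$ up to $T$ and then a blind strategy $\beta$. His expected profit given $(L,\mathcal F_T)$ is $A_\beta(L)$, where $A_\beta$ is an $\mathcal F_T$-measurable affine function with slope in $[-K\sqrt n,K\sqrt n]$.

Choose countably many blind strategies $\beta_k$ that realize the essential supremum of $A_\beta(\ell)$ at every rational $\ell$. Put
$$\alpha_n=\sup_kA_{\beta_k}.$$
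For each blind $\beta$, almost surely $A_\beta\le\alpha_n$ on $\mathbb R$. Let $\alpha_n^0$ be the deterministic function obtained for $T=0$.

**Lemma 11.** *The function $\alpha_n$ is almost surely finite, convex and $K\sqrt n$-Lipschitz. Moreover:*

- *(a) $E\big|\alpha_n(L)-E[W\mid L,\mathcal F_T]\big|\le2\varepsilon_n$.*
- *(b) $\alpha_n(\ell)\ge C_T+\ell Y_T$ for all $\ell$.*
- *(c) For each finitely supported $\nu$, $\ \nu(\alpha_n)\ge C_T+M\big(\nu,\mathcal N(Y_T,1-T/n)\big)-o(1)$, with a deterministic error.*
- *(d) For each bounded Borel $\varphi$, $\ E[\alpha_n(\varphi(L))\mid L]\le\alpha_n^0(\varphi(L))$.*

*Proof.* (a) At time $T$, player 1 can choose the best of $\sigma,\beta_1,\dots,\beta_k$ for his type. Letting $k\to\infty$ gives
$$E\big(\alpha_n(L)-E[W\mid L,\mathcal F_T]\big)^+\le\varepsilon_n .$$
So $\alpha_n$ is finite, and it is convex and Lipschitz by construction. It remains to prove $E[\alpha_n(L)]\ge E[W]$.

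Partition $\mathbb R$ into intervals $\Gamma$ of length $\epsilon$. For each $\Gamma$, consider the blind strategy that draws a fictitious type from the law of $L$ given $\mathcal F_T$ and $\{L\in\Gamma\}$, and then follows $\sigma$ for that type. Its affine function is $\ell\mapsto E[\ell Y_n+C_n\mid\mathcal F_T,L\in\Gamma]$. Hence
$$E[W1_\Gamma(L)]\le E[\alpha_n(L)1_\Gamma(L)]+2\epsilon K\sqrt n\,\mu(\Gamma).$$
Sum over $\Gamma$ and let $\epsilon\to0$.

(b) At each stage, draw $i$ as in M3(a) with $\eta=1$, and play $i^{\ell,s}$. We have $E[V(i,j)]\ge-K$ for all $j$. By M2, type $\ell$ then earns at least $-sK\sqrt n$ in expectation after $T$. Let $s\to0$.

(c) For the prior $\nu$, the strategy of Lemma 10 consists of one blind strategy for each atom. Apply it to the last $n-T$ stages, and use
$$M(\nu,\mathcal N(y,1-t))=y\int\ell\,d\nu+\sqrt{1-t}\,M(\nu,\gamma).$$

(d) Fix $\ell$ and a Borel set $\Gamma$ with $\mu(\Gamma)>0$. From time $0$, player 1 can draw a fictitious type from $\mu(\cdot\mid\Gamma)$, follow $\sigma$ for it up to $T$, and then use the best of $\beta_1,\dots,\beta_k$ for $\ell$. This strategy is blind, so $E[\alpha_n(\ell)\mid L\in\Gamma]\le\alpha_n^0(\ell)$. This proves (d) for simple $\varphi$. The general case follows from the Lipschitz property. ∎

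We shall use (c) through the following criterion. Let $b$ be finite and convex on $O$, and $+\infty$ elsewhere. Let $\nu$ range over the laws with finitely many rational atoms in $O$ and rational weights. Then
$$\nu(b)\ge c+M(\nu,\lambda)\ \text{ for all such }\nu\quad\Longrightarrow\quad c+\lambda(b^\sharp)\le0.\tag{9}$$
Indeed, the hypothesis extends to real weights by continuity. For a finite set $F\subset O$ of rationals, take for $\nu$ the image of $\lambda$ under a maximizer of $y\ell-b(\ell)$ over $\ell\in F$. This gives $c+\lambda\big(\max_{\ell\in F}(y\ell-b(\ell))\big)\le0$. Now let $F$ increase.

**Proposition 12.** *The differences $W-a(L)$, $H(W)-H(a(L))$ and $H'(W)-H'(a(L))$ tend to $0$ in $L^1(P_n)$. Every subsequence has a further subsequence along which $\alpha_n^0$ converges, locally uniformly on $O$, to a convex function $\bar a$ that equals $a$ $\mu$-almost everywhere.*

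*Proof.* By (8), $\limsup E[H(W)]\le v$. Since $H(x)\ge H'(0)x$, Lemma 11(a) shows that $\mu(\alpha_n^0)$ is bounded above. By Lemma 11(b), $\alpha_n^0\ge0$.

A convex function $b\ge0$ is at least $b(\ell)$ on one of the two half-lines starting at $\ell$. Hence
$$b(\ell)\,\min\big(\mu((-\infty,\ell]),\ \mu([\ell,\infty))\big)\le\mu(b).\tag{10}$$
So the $\alpha_n^0$ are locally bounded on $O$, and we can extract a locally uniform limit $\bar a$. Extend it by $+\infty$ outside $O$. By Lemma 11(c) and (9), it is feasible for (3).

Put $w_n=E[W\mid L]$. By Lemma 11(a), $w_n-\bar a(L)\to0$ in probability. Fatou's lemma and Jensen's inequality give
$$\liminf E[W]\ge\mu(\bar a),\qquad E[\tilde H(W)]\ge E[\tilde H(w_n)],\qquad\liminf E[\tilde H(w_n)]\ge\mu(\tilde H(\bar a)).$$
On the other hand, $\limsup E[H(W)]\le v\le\mu(H(\bar a))$. It follows that $\bar a$ solves (3), so $\bar a=a$ almost everywhere. It also follows that $E[\tilde H(W)]$ and $E[\tilde H(w_n)]$ both tend to $\mu(\tilde H(a))$.

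Their difference is the expectation of the nonnegative variable
$$\tilde H(W)-\tilde H(w_n)-\tilde H'(w_n)(W-w_n).$$
As $(w_n)$ is tight, strict convexity gives $W-w_n\to0$ in probability. By Scheffé's argument, $\tilde H(W)-\tilde H(a(L))\to0$ in $L^1$. By (1) and (2), the variables $W$, $H(W)$ and $H'(W)$ are then uniformly integrable. The three $L^1$ limits follow along the subsequence, and hence along the whole sequence. ∎

This proves part 1 of Theorem 3.

### 7.3 Beliefs at stopping times

Since $\mu$ is atomless, $S=a'(L)$ is defined almost surely. By Lemma 5, $S$ has law $\gamma$ under $Q_n^*$, and $L=g(S)$. Write $E^*$ for expectation under $Q_n^*$. The density $h(L)$ is positive and has a fixed law, so convergence in probability means the same under $P_n$ and under $Q_n^*$.

**Proposition 13.** *Let $t_0<1$. The variables $\max_{q\le t_0n}|Y_q|$ are tight. For all stopping times $T=T_n\le t_0n$ and every bounded continuous $\phi$,*
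$$E^*[\phi(S)\mid\mathcal F_T]-\phi(T/n,Y_T)\to0,\qquad C_T+\Psi(T/n,Y_T)\to0\tag{11}$$
*in probability.*

*Proof.* In Steps 1–5 we assume that $|Y_T|\le R$ for a constant $R$. It suffices to find, within any subsequence, a further one along which (11) holds. So we may assume that $\alpha_n^0\to\bar a$. By Lemma 11(a) and Proposition 12,
$$E|\alpha_n(L)-a(L)|\to0.\tag{12}$$

*Step 1: a deviation of player 2.* Fix $f\in\mathcal C$ and a constant $k$. Let $\chi_n\in[0,1]$ be $\mathcal F_T$-measurable and vanish on $\{C_T>k\}$. Player 2 can switch at $T$, with probability $\chi_n$, to the rule of Lemma 9.

Where $\chi_n>0$, the variable $X$ of that lemma is at most $\delta L^2$ plus a constant. So $E[\chi_nH^+(X)]$ is bounded. The deviation gains at most $\varepsilon_n$, and $\eta$ is arbitrary. With Proposition 12 we obtain
$$\liminf E\Big[\chi_n\Big(H\big(C_T+f(T/n,Y_T)+f^\sharp(L)\big)-H(a(L))\Big)\Big]\ge0.\tag{13}$$

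*Step 2: tightness.* By Lemma 11(b), $C_T\le\alpha_n(L)-LY_T$, so $C_T$ is bounded above in probability. For the lower bound, take $\chi_n=1_{\{C_T<-k\}}$ in (13), with any fixed $f$. As $H(a)\ge0$, there is a constant $K_1$, independent of $k$, such that
$$|H(-1)|\limsup_nP_n(C_T<-k)\le\int\big(H(\delta\ell^2+K_1-k)-H(-1)\big)^+d\mu .$$
The right side tends to $0$ as $k\to\infty$. So $C_T$ is tight. By Lemma 11(b), $\alpha_n$ is bounded below in probability on compact sets.

Now let $\Gamma\subset O$ be a compact interval, and choose $\ell_-<\min\Gamma$ and $\ell_+>\max\Gamma$ in $O$. On $\{L\in\Gamma\}$ write $L=\theta\ell_-+(1-\theta)\ell_+$, where $\theta=\theta(L)$ stays away from $0$ and $1$. The variable
$$1_\Gamma(L)\big(\theta\alpha_n(\ell_-)+(1-\theta)\alpha_n(\ell_+)-\alpha_n(L)\big)$$
is nonnegative. Its expectation is bounded, by Lemma 11(d) and (12). So on $\{L\in\Gamma\}$ the values $\alpha_n(\ell_\pm)$, and therefore $\max_\Gamma\alpha_n$, are bounded in probability.

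Since $\mu(\Gamma)\to1$ as $\Gamma\uparrow O$, the convex functions $\alpha_n$ are tight for locally uniform convergence on $O$.

*Step 3: the limit solves the convex problem.* Let $\zeta_n$ be the sign of the first difference in (11), and put $\Xi_n=(\alpha_n,T/n,Y_T,C_T,\zeta_n)$. Along a subsequence, the $P_n$-law of $(\Xi_n,L)$ converges to the law of some $(\Xi,L)$, with $\Xi=(\alpha,t,Y,C,\zeta)$.

Let $m$ be the conditional law of $L$ given $\Xi$, and put $\lambda=\mathcal N(Y,1-t)$. Extend $\alpha$ by $+\infty$ outside $O$. Almost surely, $m(O)=1$ and $m(H(\delta\ell^2))<\infty$. By (12), $\alpha=a$ $m$-almost everywhere. By Lemma 11(c) and (9), $\alpha$ is feasible for $\mathcal V(m,\lambda,C)$.

In (13) take $\chi_n=\chi(\Xi_n)$, where $\chi$ is continuous, has values in $[0,1]$ and vanishes for large $|C|$. The integrand is continuous for $L\in O$. It is dominated by a constant times $1+H(\delta L^2)+H(a(L))$, so (13) passes to the limit. As $\chi$ is arbitrary and $\mathcal C$ is countable, almost surely
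$$m\big(H(C+\lambda(f)+f^\sharp)\big)\ge m(H(\alpha))\qquad\text{for all }f\in\mathcal C .$$
By Lemma 6, $\alpha$ solves $\mathcal V(m,\lambda,C)$.

*Step 4: $\alpha$ is almost surely differentiable at $L$.* Write $\Delta_xb(\ell)=b(\ell+x)+b(\ell-x)-2b(\ell)$, which is nonnegative for convex $b$. Let $\Gamma$ be an open interval with compact closure in $O$, and let $x>0$ be small. Lemma 11(d), (12) and Fatou's lemma give
$$E[1_\Gamma(L)\Delta_x\alpha(L)]\le\int_\Gamma\Delta_x\bar a\,d\mu .$$
Divide by $x$ and let $x\downarrow0$. The right side tends to $0$, because $\bar a$ is locally Lipschitz and differentiable outside a countable set, and $\mu$ is atomless. The left side is at least the expected jump of $\alpha'$ at $L$ on $\{L\in\Gamma\}$. That jump therefore vanishes.

*Step 5: identification.* Fix a realization of $\Xi$ outside a null set, and let $m^*$ be the probability proportional to $hm$. Lemma 5 gives a coupling $(L',S')$ of $m^*$ and $\lambda$ with $S'\in\partial\alpha(L')$. By Step 4, $S'=\alpha'(L')$.

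Since $\lambda$ is atomless, so is $m$. The support of $m$ thus has no isolated point. By continuity, $\alpha$ and $a$ agree on the part of this support that lies in $O$. So their derivatives agree $m$-almost everywhere, and $S'=a'(L')$.

It follows that $\alpha^\sharp(S')=L'S'-a(L')=\Psi(S')$. Lemma 5 then gives $C+\Psi(t,Y)=0$, which is the second claim in (11). Also, $a'$ sends $m^*$ to $\lambda$, so
$$E\big[\zeta\,h(L)\big(\phi(a'(L))-\phi(t,Y)\big)\big]=0 .$$
This integrand is almost surely continuous and is dominated by a multiple of $h(L)$. The expectation is therefore the limit of
$$E^*\big[\zeta_n\big(\phi(S)-\phi(T/n,Y_T)\big)\big]=E^*\big|E^*[\phi(S)\mid\mathcal F_T]-\phi(T/n,Y_T)\big| .$$
This is the first claim in (11).

*Step 6: removing the bound on $Y_T$.* Let $T^R$ be the first time at which $|Y_q|>R$, capped at $\lfloor t_0n\rfloor$. Then $|Y_{T^R}|\le R+K$, so (11) holds for $T^R$.

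Choose a continuous $\phi$ with $1_{\{|y|\ge R\}}\le\phi\le1_{\{|y|\ge R-1\}}$. Then $\phi(t,y)\ge1/2$ for $|y|\ge R$, and (11) gives
$$\limsup_nQ_n^*\Big(\max_{q\le t_0n}|Y_q|>R\Big)\le2\gamma(|y|\ge R-1).$$
This proves tightness. For a general $T$, apply Steps 1–5 to $T\wedge T^R$ and let $R\to\infty$. ∎

## 8. Convergence of the price process to a CMMV

### 8.1 The martingale equivalent law in the posted-price game

We work under $Q_n$. By Theorem 1, $(Y_q)$ is a rescaled simple random walk. Equality in (6) gives $L\in\partial\psi_n(Y_n)$, so $(L,Y_n)$ is comonotone. By Lemma 7, the law $h_n\mu$ of $L$ tends to $\mu^*$ in total variation, and its second moment is bounded.

Given $Y_n=y$, the variable $L$ lies between the quantiles of $h_n\mu$ of orders $\lambda_n((-\infty,y))$ and $\lambda_n((-\infty,y])$. So does $\bar L_n(y):=E[L\mid Y_n=y]$. If $y=y_n$ tends to a continuity point $x$ of $g$, both quantiles tend to $g(x)$.

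By (7) and the convexity of $\psi_n$,
$$\bar L_n(Y_{n-1}-n^{-1/2})\le p_n\le\bar L_n(Y_{n-1}+n^{-1/2}).$$
Hence $(Y_n,L,p_n)$ converges in law to $(B_1,g(B_1),g(B_1))$, and $E[p_n^2]\le2E[L^2]$ is bounded. For bounded Lipschitz $\phi$ we get
$$E|p_n-\phi(Y_n)|\to\gamma(|g-\phi|).\tag{14}$$

With $k=n-q$ and $d_1$ the Wasserstein distance of order one,
$$\big|E[\phi(Y_n)\mid\mathcal F_q]-\phi(q/n,Y_q)\big|\le\operatorname{Lip}(\phi)\sqrt{k/n}\;d_1(\lambda_k,\gamma).$$
This tends to $0$ uniformly in $q$. By Donsker's theorem, the martingale $E[\phi(Y_n)\mid\mathcal F_{\lfloor nt\rfloor\wedge(n-1)}]$ converges in law to $\phi(t,B_t)$.

By (7), (14) and Doob's inequality, the probability that this martingale is at uniform distance more than $\epsilon$ from $p^n$ has upper limit at most $\gamma(|g-\phi|)/\epsilon$. The same bound holds for $\phi(t,B_t)$ and $Z_t$. Let $\phi\to g$ in $L^1(\gamma)$. Since $L-p_n\to0$ in probability, this proves Theorem 2 under $Q_n$.

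### 8.2 The martingale equivalent law for dealer mechanisms

By part 1 of Theorem 3, we may work under $Q_n^*$. Fix $t_0<1$ and stopping times $T\le T'\le t_0n$. Apply (11) to the real and imaginary parts of $y\mapsto e^{\mathrm i\theta y}$, and use the tower property. In $L^1$ we obtain
$$E^*\big[e^{\mathrm i\theta(Y_{T'}-Y_T)+\theta^2(T'-T)/(2n)}\mid\mathcal F_T\big]\to1,\qquad E^*\big[e^{\mathrm i\theta(S-Y_T)+\theta^2(1-T/n)/2}\mid\mathcal F_T\big]\to1 .$$
For deterministic times, these limits show that the finite-dimensional distributions of $((Y^n_t)_{t\le t_0},S)$ tend to those of $((B_t)_{t\le t_0},B_1)$.

If $T'-T\le o(n)$, the first limit gives $Y_{T'}-Y_T\to0$ in probability. This property and the tightness of $\max_{q\le t_0n}|Y_q|$ are the hypotheses of the tightness criterion of Aldous (1978). As $t_0$ is arbitrary, $Y^n$ converges to $B$ on every $[0,t_0]$, jointly with $S$ and with $L=g(S)$.

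The first claim of (11) extends to $\phi=g$. To see this, approximate $g$ in $L^2(\gamma)$ by bounded continuous functions. For $t\le t_0$ and bounded $y$, the densities of $\mathcal N(y,1-t)$ with respect to $\gamma$ are bounded in $L^2(\gamma)$, so both terms are approximated.

Now apply (11) at the first time when
$$|\pi_q-g(q/n,Y_q)|+|C_q+\Psi(q/n,Y_q)|$$
exceeds a given $\epsilon$, capped at $\lfloor t_0n\rfloor$. It shows that this expression tends to $0$ in probability, uniformly in $q\le t_0n$. By Itô's formula, $\Psi(t,B_t)=\int_0^tZ\,dB$. This proves the joint convergence on $[0,t_0]$.

For the remaining part of the path of $\pi^n$, Doob's inequality gives
$$\limsup_nQ_n^*\Big(\sup_{t\ge t_0}|\pi^n_t-\pi^n_{t_0}|>\epsilon\Big)\le\frac{E_{\mathbb Q}|Z_1-Z_{t_0}|}{\epsilon}.$$
The right side tends to $0$ as $t_0\uparrow1$. Part 2 of Theorem 3 follows.

Finally, suppose that $H'$ or $L$ is bounded. By Proposition 12, both $H'(W)-H'(a(L))$ and its product with $L$ tend to $0$ in $L^1(P_n)$. Apply Doob's inequality to the numerator and the denominator of
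$$E_{Q_n}[L\mid\mathcal F_q]=\frac{E[H'(W)L\mid\mathcal F_q]}{E[H'(W)\mid\mathcal F_q]} .$$
Since $H'(a(L))\ge H'(0)$, this ratio differs from $\pi_q$ by a quantity that tends to $0$ in probability, uniformly in $q$.

### 8.3 The historical law

In both settings, $Q_n-h(L)P_n\to0$ in total variation. So the limits above hold under $h(L)P_n$. Let $F$ be a bounded continuous function of the variables considered. Then
$$E_{P_n}[F]=E_{h(L)P_n}[F/h(L)].$$
Under $h(L)P_n$, the variable $L$ has the fixed law $\mu^*$. Approximating $1/h$ in $L^1(\mu^*)$ by bounded continuous functions shows that the right side tends to $E_{\mathbb Q}[F/h(Z_1)]=E_{\mathbb P}[F]$. This completes the proofs of Theorems 2 and 3. ∎

## 9. A mechanism with side bets

We prove Proposition 4. Player 1 chooses an order $u=\pm1$ and a stake $z\in\mathbb R$. Player 2 chooses a price $p$ and a sign $e=\pm1$. The transfers are
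$$U=u,\qquad V=-up+ze .$$
Here the integrability convention is that player 1 uses integrable stakes and player 2 uses integrable prices.

M2 holds if stakes are multiplied by $s$. M3(a) holds with $z=0$, and M3(b) holds with $p=0$ and a fair sign $e$. Of M1–M3, only the boundedness of $V(\cdot,j)$ fails. Each player can make the bet worthless in expectation, so the risk-neutral values are those of the posted-price game.

Let player 2 use $\bar p$ and independent fair signs. Player 1 draws his orders as in Section 6.1 and then rearranges the first $n-1$ of them. He plays $+1,-1,+1,-1,\dots$ for as long as possible, and then the remaining orders. He stakes nothing before stage $n$. At stage $n$ he acts as follows.

- If all earlier prices followed $\bar p$, he plays the original $u_n$ and stakes nothing.
- Otherwise he gives $u_n$ and $z$ independent fair signs, with
$$\frac{|z|}{\sqrt n}=\frac{1+H'(0)|x|+H(a_n(L))}{\kappa},\qquad x=LY_{n-1}+C_{n-1}.$$

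This stake is integrable whenever prices are. The rearrangement preserves $Y_n$, so player 1 still obtains $a_n(L)$. By (6), his strategy is a best reply.

Consider a deviation of player 2. If he deviates in price before stage $n$, condition on $L$, the past and his last action. Then $W$ has mean $x$, and $|W|$ has mean at least $|z|/\sqrt n$. By (2), his conditional loss is at least $H(a_n(L))$.

Otherwise $W=a_n(L)+u_n(\bar p_n-p_n)/\sqrt n$. The rearranged orders are a function of $Y_{n-1}$, and $E[H'(a_n(L))u_n\mid Y_{n-1}]=0$. By convexity he gains nothing on this event either. So the pair is a Nash equilibrium.

The alternating phase lasts at least $n-1-\sqrt n\,|Y_{n-1}|$ stages. The variables $Y_{n-1}$ are tight, because $1/h_n$ is bounded uniformly in $n$. So, for each $t_0<1$, the prices on $[0,t_0]$ follow a deterministic path with probability tending to one.

The rearrangement does not change the last price, so $p_n-L\to0$ in probability. Any limit is therefore deterministic at each time $t<1$ and has law $\mu$ at time $1$. No equivalent change of measure turns it into a continuous martingale. ∎

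## 10. Conclusion

Under (H) and (L), the CMMV limit of the posted-price game requires no selection among equilibria. For atomless priors it also survives small departures from optimality and a change of dealer mechanism. The mechanism enters only through its depth $\rho$, which replaces $H$ by $H(\rho\,\cdot)$ in (3).

Proposition 4 marks a difference from the risk-neutral theory. A bet that changes no risk-neutral value, and that is never placed in equilibrium, can serve as a threat and alter the price dynamics. Conditions on risk-neutral values alone therefore cannot yield a theorem about all equilibria.

Some cases remain open. Theorem 3 does not treat priors with atoms, and it makes no claim about individual quotes. Nor does it cover the auction of De Meyer and Moussa Saley (2003), where the uninformed player's randomization makes the traded quantity random.

## 11. Annexes

### 11.1 Annexes for Section 5

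**Proof of Lemma 6.** Each function $c+\lambda(f)+f^\sharp$ is feasible, which gives one inequality.

For the other, let $b$ be feasible with finite cost. For a positive integer $r$, put $\varphi_r=\max(b^\sharp,\ y^2/(4\delta)-r)$. Then $\varphi_r^\sharp$ is finite and convex, and $\varphi_r^\sharp\le\min(b,\delta\ell^2+r)$. By dominated convergence, $\epsilon_r:=(c+\lambda(\varphi_r))^+\to0$.

Enumerate the rational pairs $(\ell_j,r_j)$ with $r_j\ge\varphi_r^\sharp(\ell_j)$, and put
$$f_k(y)=\max\Big(\frac{y^2}{4\delta}-r,\ \max_{j\le k}\,(y\ell_j-r_j)\Big).$$
Then $f_k\in\mathcal C$ and $f_k\le\varphi_r$. The functions $f_k^\sharp$ decrease with $k$ and lie between $\varphi_r^\sharp$ and $\delta\ell^2+r$. Their limit is convex and equals $\varphi_r^\sharp$ on the rationals, hence everywhere. By dominated convergence,
$$\limsup_km\big(H(c+\lambda(f_k)+f_k^\sharp)\big)\le m(H(\epsilon_r+b)).$$
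By (1), the right side tends to $m(H(b))$ as $r\to\infty$. ∎

**Proof of Lemma 7.** Let $\lambda_n\to\lambda$ weakly, all these laws being centered with variance one. Let $b_n$ be feasible for $\lambda_n$, with cost within $1/n$ of the value. Replacing $b_n$ by $b_n^{\sharp\sharp}$, we may take it convex and lower semicontinuous. It is nonnegative because $\lambda_n$ is centered.

For $f\in\mathcal C$ we have $\lambda_n(f)\to\lambda(f)$. So Lemma 6 shows that $\limsup\mu(H(b_n))$ is at most the value for $\lambda$.

In particular $\mu(b_n)$ is bounded. By (10), a subsequence converges locally uniformly on $O$, and also in $[0,\infty]$ at the finite endpoints of $O$. Call the limit $b$, and put $b=+\infty$ outside the closure of $O$. For each finite set $F$ on which $b$ is finite,
$$\lambda\Big(\max_{\ell\in F}(y\ell-b(\ell))\Big)=\lim_n\lambda_n\Big(\max_{\ell\in F}(y\ell-b_n(\ell))\Big)\le0 .$$
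Let $F$ increase to the set consisting of the rationals of $O$ and the endpoints where $b$ is finite. This shows that $b$ is feasible for $\lambda$. By Fatou's lemma it is a solution, and so is $b^{\sharp\sharp}$.

A constant sequence $\lambda_n$ gives existence, and strict convexity of $H$ gives uniqueness almost everywhere.

Now take $b_n=a_{\lambda_n}$. Along the subsequence we have convergence almost everywhere and convergence of the costs. By Scheffé's lemma, $H(a_{\lambda_n})\to H(a_\lambda)$ in $L^1(\mu)$, and (1) gives the same for $H'$. The limit does not depend on the subsequence, so the whole sequence converges.

Finally, the two quadratic functions in (5) do not depend on $\lambda$. The bound on second moments follows from (5), since $H(a_\lambda)\ge0$ and $H'(a_\lambda)\ge H'(0)$. ∎

### 11.2 Annexes for Section 7

**Proof of Lemma 9.** For $\theta\in(0,1)$, put $F(t,y)=E[f(y+B_{1+\theta-t})]$ on $[0,1]\times\mathbb R$. Recall that $f$ is convex and that $f-y^2/(4\delta)$ is bounded and Lipschitz. Hence
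$$0\le F(t,y)-f(t,y)\le K_1\sqrt\theta,\qquad 0<F_{yy}\le K_\theta,\qquad F_t=-\tfrac12F_{yy},$$
with $K_1$ independent of $\theta$. The third and fourth derivatives of $F$ in $y$ are bounded.

At stage $q+1$, player 2 draws a fresh $j$ as in M3(b), with tolerance $\eta'$. He plays $j^{p,s}$, where
$$p=F_y(q/n,Y_q),\qquad s=F_{yy}(q/n,Y_q)/\sqrt n .$$
The transfers are bounded, by M1 and $|Y_q|\le K\sqrt n$.

Write player 1's action as $i^{p,s}$. By M2 and Taylor's formula, the increment of $C_q+F(q/n,Y_q)$ is
$$\frac{F_{yy}(q/n,Y_q)}n\Big(V(i,j)+\frac{U(i,j)^2}2-\frac12\Big)+O(n^{-3/2}),$$
with a uniform remainder. The first term is $O(1/n)$ by M1. Its mean given $L$, $\mathcal F_q$ and $i$ is at most $K_\theta\eta'/n$.

Sum these increments and use $LY_n\le f^\sharp(L)+F(1,Y_n)$. We get
$$W\le X+K_1\sqrt\theta+K_\theta\eta'+O(n^{-1/2})+N,$$
where $N$ is a sum of at most $n$ martingale differences of size $O(1/n)$. Given $(L,\mathcal F_T)$, the variable $N$ is centered. By the Azuma–Hoeffding inequality, its conditional tails are at most $2e^{-nx^2/K_2}$, with $K_2$ depending on $\theta$ and $\eta'$.

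By (1), for $z\ge0$,
$$H(X+z)\le H(X)+K_0^2\,z\,e^{K_0z}(1+H^+(X)).$$
Both inequalities of the lemma follow by choosing $\theta$ small, then $\eta'$ small, and then $n$ large. ∎

**Proof of Lemma 10.** Fix $\eta\in(0,1)$. Let $(\xi_r,i_r)_{r\le k}$ be independent copies of the pair in M3(a), and put $X=k^{-1/2}\sum_r\xi_r$. Using one more independent lottery, couple $L\sim\nu$ comonotonically with $X$. Player 1 draws the sequence $(\xi_r,i_r)$ from its conditional law given $L$.

Put $L_r=E[L\mid\xi_1,\dots,\xi_r]$, and write
$$L_r-L_{r-1}=s_r\xi_r+e_r,\qquad s_r=E[L_r\xi_r\mid\xi_1,\dots,\xi_{r-1}].$$
Since $L_r$ is nondecreasing in $\xi_r$, we have $s_r\ge0$.

At stage $r$, player 1 plays $i_r^{p,s}$ with $p=L_{r-1}$ and $s=s_r+1/k$. Write player 2's action as $j^{p,s}$. The pair $(\xi_r,i_r)$ is independent of the past draws and of $j$. Also $E[LU_r]=E[L_rU_r]$. By M2,
$$L_rU_r+V_r=s\big(\xi_rU(i_r,j)+V(i_r,j)\big)+(e_r-\xi_r/k)\,U(i_r,j).$$
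The $e_r$ are orthogonal, and $\sum_rE[s_r]=\sqrt k\,E[LX]$. So M3(a) gives
$$\frac1{\sqrt k}\,E\sum_r(LU_r+V_r)\ge(1-\eta)E[LX]-K\Big\|\sum_re_r\Big\|_2-\frac K{\sqrt k}.\tag{15}$$
By the central limit theorem and the bounded second moments, $E[LX]\to M(\nu,\gamma)$.

It remains to show that $\|\sum_re_r\|_2\to0$. The linear map that sends a square-integrable variable to its sum of residuals $\sum_re_r$ is an orthogonal projection. For a smooth compactly supported $\phi$, Taylor's formula shows that each residual of $\phi(X)$ has norm $O(1/k)$. Hence
$$\Big\|\sum_re_r\Big\|_2\le\|L-\phi(X)\|_2+O(k^{-1/2}).$$
The first term on the right tends to $\|g_\nu-\phi\|_{L^2(\gamma)}$, where $g_\nu$ is the nondecreasing map from $\gamma$ to $\nu$. This can be made arbitrarily small.

So the right side of (15) tends to $(1-\eta)M(\nu,\gamma)$. Letting $\eta\to0$ slowly with $k$ proves the lemma. ∎

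## References

Aldous, D. (1978). Stopping times and tightness. *Annals of Probability* 6, 335–340.

Aumann, R. J., and Maschler, M. (1995). *Repeated Games with Incomplete Information*. MIT Press.

Back, K. (1992). Insider trading in continuous time. *Review of Financial Studies* 5, 387–409.

Back, K., Cocquemas, F., Ekren, I., and Lioui, A. (2021). Optimal transport and risk aversion in Kyle's model of informed trading. arXiv:2006.09518.

Backhoff-Veraguas, J., Beiglböck, M., Huesmann, M., and Källblad, S. (2020). Martingale Benamou–Brenier: a probabilistic perspective. *Annals of Probability* 48, 2258–2289.

Bose, S., and Ekren, I. (2020). Kyle–Back models with risk aversion and non-Gaussian beliefs. arXiv:2008.06377.

Çetin, U., and Danilova, A. (2016). Markovian Nash equilibrium in financial markets with asymmetric information and related forward–backward systems. *Annals of Applied Probability* 26, 1996–2029.

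De Meyer, B. (1996). Repeated games, duality and the central limit theorem. *Mathematics of Operations Research* 21, 237–251.

De Meyer, B. (2010). Price dynamics on a stock market with asymmetric information. *Games and Economic Behavior* 69, 42–71.

De Meyer, B., and Dabo, M. (2019). The CMMV pricing model in practice. arXiv:1910.10005.

[DF] De Meyer, B., and Fournier, G. (2017). Price dynamics on a risk-averse market with asymmetric information. arXiv:1701.03341.

De Meyer, B., and Moussa Saley, H. (2003). On the strategic origin of Brownian motion in finance. *International Journal of Game Theory* 31, 285–319.

Gensbittel, F. (2013). Covariance control problems of martingales arising from game theory. *SIAM Journal on Control and Optimization* 51, 1152–1185.

Hart, S. (1985). Nonzero-sum two-person repeated games with incomplete information. *Mathematics of Operations Research* 10, 117–153.

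Kyle, A. S. (1985). Continuous auctions and insider trading. *Econometrica* 53, 1315–1335.

Villani, C. (2009). *Optimal Transport: Old and New*. Springer.
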